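# Graphoid-like properties of epistemic and Kuznetsov independence under regular conditioning are undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cozman (2021) determined which graphoid properties hold for several concepts of independence for sets of probabilities. We study all implications of the same form: finitely many premises and one conclusion, each about three disjoint tuples of variables on a finite space, where some combinations of values may be impossible. We prove that the valid implications are not recursively enumerable, and so have no effective axiomatization, for (1) regular-epistemic, type-5 epistemic and Kuznetsov independence on credal sets, (2) regular-confirmational and type-5 independence on convex credal sets, and (3) lex- and dg-independence on sets of lexicographic probabilities and of desirable gambles. The same holds for the underlying concepts of irrelevance. Convexity can be dropped in (2) if tuples may overlap. We also settle three questions left open by Cozman. Kuznetsov independence, with regular conditioning, satisfies Weak Union. With positive lower probabilities, type-5 irrelevance satisfies reverse Contraction on convex credal sets, closed or not, and may fail it on non-convex ones.

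*Keywords:* Graphoid properties; Epistemic irrelevance; Kuznetsov independence; Credal sets; Undecidability

## 1. Introduction

In this paper we ask which laws are obeyed by concepts of conditional independence for sets of probabilities. The usual test for such a concept is to check the graphoid properties [16] one at a time. This was done for epistemic irrelevance by Cozman and Walley [4] and by Moral [15]. Cozman [2, Theorems 2, 4, 6, 8–10 and 14] then did it for the concepts based on regular conditioning and for their lexicographic counterpart. Each of these concepts satisfies a short list of properties. For type-5 epistemic independence, for instance, the list is Symmetry, Redundancy, Decomposition and Weak Union.

We extend this analysis from the graphoid properties to all implications of the same form. Our main result, Theorem 3, shows that Cozman's lists are incomplete and that no effective system of rules completes them. It holds for the epistemic concepts and Kuznetsov independence on arbitrary credal sets, and for the confirmational concepts on convex credal sets. As in Ref. [2], lower probabilities may be zero and combinations of values may be impossible; our proof uses both features.

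The closest earlier results concern other concepts. Studený [18] showed that stochastic independence has no finite axiomatization by such implications. Herrmann [9] proved undecidability for logical independence (embedded multivalued dependencies). Li [14] and Kühne and Yashfe [10] proved it for stochastic independence. These results do not settle our question. The concepts studied here obey fewer laws than stochastic independence, as they fail even Contraction, and logical independence does not suffice for any of them. The new step is an implication with five premises whose truth depends exactly on the connectedness of a graph of possible values (Theorems 1 and 2).

Section 2 fixes terminology. Section 3 deals with credal sets: Sections 3.1–3.4 prove the main result, and Sections 3.5 and 3.6 answer three open questions from Ref. [2]. Section 4 carries the main result over to sets of lexicographic probabilities and sets of desirable gambles. Section 5 lists the cases that we do not cover.

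## 2. Basics: logical independence and graphoid-like properties

All possibility spaces $\Omega$ are finite. A *variable* is a function on $\Omega$. A tuple of variables is again a variable, and the empty tuple is a constant. A nonempty event is *possible*, and $\mathbb{I}_F$ is the indicator of the event $F$. We write $x$ for a value of $X$ and also for the event $\{X=x\}$. The letters $A$ and $B$ denote sets of values of $X$ and of $Y$, while $f$ and $g$ denote real functions of $X$ and of $Y$. Commas between events denote intersection.

Variables $X$ and $Y$ are *logically independent* given $Z$ if $(x,y,z)$ is possible whenever $(x,z)$ and $(y,z)$ are. We say that $Z$ *determines* $X$ if $X$ is a function of $Z$. The *graph* of $(X,Y)$ is the bipartite graph with the values of $X$ on one side, the values of $Y$ on the other, and the possible pairs $(x,y)$ as edges. If $X$ and $Y$ are logically independent, this graph is connected.

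A *statement* is an expression $(Y \text{ IR } X\mid Z)$, where $X,Y,Z$ are pairwise disjoint tuples of variable symbols and $X,Y$ are nonempty. It reads "$Y$ is irrelevant to $X$ given $Z$". We use this notation for symmetric concepts too, and we omit an empty $Z$. A *graphoid-like property* is an implication
$$\sigma_1\wedge\dots\wedge\sigma_n\Rightarrow\sigma_0$$
between statements. Two examples are:

**Weak Union:** $(X\text{ IR }(W,Y)\mid Z)\Rightarrow(X\text{ IR }Y\mid (W,Z))$.

**Reverse Contraction:** $(Y\text{ IR }X\mid Z)\wedge(W\text{ IR }X\mid (Y,Z))\Rightarrow((W,Y)\text{ IR }X\mid Z)$.

A property is *valid* for a concept, over a class of models, if it is true in every model of the class under every assignment of variables to its symbols.

We reduce from the word problem for finite semigroups. An *instance* consists of a finite alphabet $S$, a set $\mathcal{E}$ of equations $c=ba$ with $a,b,c\in S$, and two distinct letters $p,q\in S$. A *refutation* is a family $(T_a)_{a\in S}$ in a finite semigroup such that $T_c=T_bT_a$ for each equation in $\mathcal{E}$, and $T_p\neq T_q$. The instance is *true* if it has no refutation, and *false* otherwise.

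Gurevich [8] proved that no algorithm decides whether finitely many equations between words imply a further equation in all finite semigroups. His problem reduces to the form above: introduce a letter for each prefix of each word, and identify the letters of words that are assumed equal. (If this identifies $p$ and $q$, the answer is trivially positive.) False instances can be enumerated by searching through finite semigroups. Hence *the set of true instances is not recursively enumerable*.

## 3. Credal sets under regular conditioning

A *credal set* $\mathbb{K}$ is a nonempty set of probability measures on $\Omega$. It need not be closed or convex. Points to which every member of $\mathbb{K}$ gives probability zero play no role in the definitions below, so we delete them. An event is then possible exactly when its upper probability is positive.

### 3.1. Nine concepts of irrelevance and independence

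For a possible event $F$, regular conditioning yields
$$\mathbb{K}(X|F)=\{\mathbb{P}(X|F):\mathbb{P}\in\mathbb{K},\ \mathbb{P}(F)>0\},$$
which is written $\mathbb{K}^{>}(X|F)$ in Ref. [2]. If $\mathbb{K}$ is convex, so is this set, being a linear-fractional image of a convex set. We write $\underline{\mathbb{E}}[f|F]$ for the infimum of the expectations of $f$ over it, and $\mathbf{E}[f|F]$ for the closed interval from their infimum to their supremum.

We take the following definitions from Ref. [2]. They go back to Levi [12], Walley [19], and de Campos and Moral [5].

- $Y$ is *regular-confirmationally irrelevant* to $X$ given $Z$ if $\mathbb{K}(X|y,z)=\mathbb{K}(X|z)$ for all possible $(y,z)$.
- $Y$ is *type-5 irrelevant* to $X$ given $Z$ if $\mathbb{K}(X|B,z)=\mathbb{K}(X|z)$ for all possible $(B,z)$.
- *Regular-epistemic* and *type-5 epistemic* irrelevance are obtained from these by asking only that the two sets give the same lower expectation to every $f$.

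Each of the four has a concept of *independence*, which requires irrelevance in both directions. Finally, $X$ and $Y$ are *Kuznetsov-independent* given $Z$ [3,11] if
$$\mathbf{E}[fg|z]=\mathbf{E}[f|z]\boxtimes\mathbf{E}[g|z]$$
for all $f$, $g$ and possible $z$, where $\boxtimes$ is the product of intervals.

We call regular-confirmational and type-5 irrelevance and independence the four *confirmational concepts*. The other five, including Kuznetsov independence, are the *epistemic concepts*.

Call a convex cone of functions on $\Omega$ *coherent* if it contains every nonnegative function and no nonzero nonpositive function. A credal set defines the coherent cone
$$\mathcal{D}=\{\varphi:\mathbb{E}_{\mathbb{P}}[\varphi]\ge0\text{ for all }\mathbb{P}\in\mathbb{K}\}.$$
Put $\mathcal{D}(X|F)=\{f:f(X)\mathbb{I}_F\in\mathcal{D}\}$. Directly from the definitions,
$$\underline{\mathbb{E}}[f|F]\ge\alpha\iff f-\alpha\in\mathcal{D}(X|F).\tag{1}$$
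So equality of conditional lower expectations is the same as equality of these cones.

Kuznetsov independence implies type-5 epistemic independence. Indeed, if $(B,z)$ is possible, then $\mathbf{E}[\mathbb{I}_B|z]$ lies in $[0,1]$ and has a positive upper endpoint. The product rule therefore gives $\underline{\mathbb{E}}[(f-\alpha)\mathbb{I}_B|z]\ge0$ exactly when $\underline{\mathbb{E}}[f|z]\ge\alpha$. By (1),
$$\underline{\mathbb{E}}[f|B,z]=\underline{\mathbb{E}}[f|z].\tag{2}$$
It follows that each of the nine concepts implies regular-epistemic irrelevance.

To treat all concepts together, let $M(X|F)$ stand for $\mathcal{D}(X|F)$ if the concept is epistemic, and for $\mathbb{K}(X|F)$ if it is confirmational. Write $M\sqsubseteq M'$ for $M\supseteq M'$ in the first case and for $M\subseteq M'$ in the second.

**Lemma 1.** *Fix one of the nine concepts.*

*(a) If $(Y\text{ IR }X\mid Z)$, then $M(X|y,z)=M(X|z)$ for all possible $(y,z)$, and $X$ and $Y$ are logically independent given $Z$.*

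*(b) If $M(X,Y|z)=M(X,Y|\Omega)$ for all $z$, then $(Y\text{ IR }X)$ implies $(Y\text{ IR }X\mid Z)$.*

*(c) If the concept is confirmational, assume that $\mathbb{K}$ is convex. If $F$ is partitioned into possible events $F_i$ with $M(X|F_i)=M^*$ for all $i$, then $M(X|F)\sqsubseteq M^*$.*

**Proof.** (a) The equality follows from the definitions and (2). For every concept we also have $\mathcal{D}(X|y,z)=\mathcal{D}(X|z)$. By coherence, $(x,F)$ is possible if and only if $-\mathbb{I}_x\notin\mathcal{D}(X|F)$. Thus $(y,z)$ and $z$ leave the same values of $X$ possible.

(b) The condition imposed at $z$ can be read from $M(X,Y|z)$ by a rule that does not involve $z$. For cones, $(B,z)$ is possible if and only if $-\mathbb{I}_B\notin\mathcal{D}(X,Y|z)$, and
$$\mathcal{D}(X|B,z)=\{f:f\,\mathbb{I}_B\in\mathcal{D}(X,Y|z)\}.$$
The intervals in Kuznetsov's condition are given by (1). For sets of distributions, $\mathbb{K}(X|B,z)$ is obtained from $\mathbb{K}(X,Y|z)$ by regular conditioning on $B$ and marginalization. The same remarks apply with $X$ and $Y$ exchanged.

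(c) For cones, $f\mathbb{I}_F=\sum_if\mathbb{I}_{F_i}\in\mathcal{D}$ whenever $f\in M^*$. For sets of distributions, $\mathbb{P}(X|F)$ is a convex combination of those $\mathbb{P}(X|F_i)$ that are defined, and $M^*$ is convex. □

Our counterexamples will satisfy their premises in a strong sense. Say that $X$ and $Y$ are in *product form* given $Z$ if the following holds for each $z$, possibly after exchanging $X$ and $Y$. There is a polytope $C$ of distributions of $X$ such that $\mathbb{K}(X,Y|z)$ consists exactly of the distributions
$$(x,y)\mapsto\lambda(y)\,m_y(x),$$
where $\lambda$ is any distribution on the values $y$ with $(y,z)$ possible, and each $m_y$ is any element of $C$.

Call $\mathbb{K}(X|F)$ *vacuous* if it contains every distribution on the values $x$ with $(x,F)$ possible. If $X$ and $Y$ are logically independent given $Z$ and each $\mathbb{K}(X,Y|z)$ is vacuous, then they are in product form.

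**Lemma 2.** *If $X$ and $Y$ are in product form given $Z$, then $(Y\text{ IR }X\mid Z)$ and $(X\text{ IR }Y\mid Z)$ hold for all nine concepts.*

**Proof.** Fix $z$. As $C$ is convex, $\mathbb{K}(X|B,z)=C$ for all possible $(B,z)$. If $(A,z)$ is possible, some $m\in C$ has $m(A)>0$. Taking every $m_y$ equal to $m$ shows that $\mathbb{K}(Y|A,z)$ is the set of all $\lambda$. This proves type-5 independence, which implies all the concepts other than Kuznetsov's.

The expectation of $fg$ is $\sum_y\lambda(y)g(y)\mathbb{E}_{m_y}[f]$. Its extremes are those of $g(y)\mathbb{E}_m[f]$ over $y$ and $m\in C$, and these are the endpoints of $\mathbf{E}[f|z]\boxtimes\mathbf{E}[g|z]$. □

### 3.2. A property that depends on the possible values

It is known that stochastic independence satisfies Intersection when a graph of possible values is connected [7,20]. For the concepts above, Intersection fails even with positive lower probabilities [2, Example 4]. Connectedness nevertheless governs the following property:
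$$\begin{aligned}
&(W\text{ IR }(X,Y))\ \wedge\ ((Z_1,Z_2)\text{ IR }(X,Y)\mid W)\\
&\wedge\ (Z_1\text{ IR }(X,Y)\mid Z_2)\ \wedge\ (Z_2\text{ IR }(X,Y)\mid Z_1)\\
&\wedge\ (Y\text{ IR }X)\quad\Rightarrow\quad(Y\text{ IR }X\mid Z_1).
\end{aligned}\tag{3}$$

**Theorem 1.** *Fix one of the nine concepts, and assume that $\mathbb{K}$ is convex if the concept is confirmational. If the graph of $(Z_1,Z_2)$ is connected, then (3) holds.*

**Proof.** Assume the premises, and write $M(F)$ for $M(X,Y|F)$. By Lemma 1(a), the first two premises give
$$M(w,z_1,z_2)=M(w)=M(\Omega)$$
for all possible $(w,z_1,z_2)$. The next two give $M(z_1)=M(z_1,z_2)=M(z_2)$ along every edge of the graph. By connectedness, all $M(z_1)$ are equal to a single $M^*$.

Now apply Lemma 1(c) twice. Partitioning $\Omega$ by the values of $Z_1$ gives $M(\Omega)\sqsubseteq M^*$. Partitioning an event $z_1$ by the values of $(W,Z_2)$ gives $M^*\sqsubseteq M(\Omega)$. So $M(z_1)=M(\Omega)$ for all $z_1$. The fifth premise and Lemma 1(b) yield the conclusion. □

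Every disconnected graph admits a counterexample, and one credal set serves for all nine concepts.

**Theorem 2.** *Let $Z_1,Z_2$ be variables on a finite set $R$ whose graph is disconnected. Let $\Omega=R\times\{0,1\}^3$, with last coordinates $W,X,Y$. There is a polytope $\mathbb{K}$, with rational vertices and nonempty interior in the simplex on $\Omega$, such that:*

- *the marginal of $\mathbb{K}$ on $R$ is vacuous;*
- *the variables in each premise of (3) are in product form;*
- *$Y$ is not regular-epistemically irrelevant to $X$ given $Z_1$.*

**Proof.** Fix a component of the graph. Let $R_1$ be the set of points at which $(Z_1,Z_2)$ is an edge of that component, and let $R_0=R\setminus R_1$. Both sets are nonempty. Each of $Z_1$ and $Z_2$ determines which of them contains a point. Let $\mathbb{K}$ consist of all $\mathbb{P}$ such that
$$\mathbb{P}(r,X=0,Y=0)\le\mathbb{P}(r,X=1,Y=0)\quad\text{for every }r\in R_1.\tag{4}$$
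The measure proportional to $1+X$ is positive and satisfies (4) strictly, so it is an interior point. Every point mass with $X=1$ lies in $\mathbb{K}$, so the marginal on $R$ is vacuous.

In each premise the two sides are logically independent given the conditioning variable, because $\Omega$ is a product. So vacuity suffices for product form.

*First and fifth premises.* Every point mass with $r\in R_0$ lies in $\mathbb{K}$. Hence $\mathbb{K}(W,X,Y)$ is vacuous.

*Second premise.* For any point $(r,w,x,y)$, the measure with mass $1/2$ at that point and mass $1/2$ at $(r,1-w,1,0)$ satisfies (4). Conditioned on $W=w$, it is the point mass at $(r,w,x,y)$. Hence $\mathbb{K}(Z_1,Z_2,X,Y|w)$ is vacuous.

*Third and fourth premises.* By symmetry we consider only the third. If the value $z_2$ is taken on $R_0$, then $\mathbb{K}(Z_1,X,Y|z_2)$ is vacuous. Suppose it is taken on $R_1$, and let $C$ be the polytope of distributions $m$ of $(X,Y)$ with $m(0,0)\le m(1,0)$. Summing (4) over the points $r$ with given values $(z_1,z_2)$ shows that $\mathbb{P}(X,Y|z_1,z_2)\in C$ whenever it is defined.

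Conversely, take a distribution $\lambda$ on the neighbours $z_1$ of $z_2$, and elements $m_{z_1}\in C$. For each neighbour choose $r_{z_1}\in R$ with values $(z_1,z_2)$. The measure with mass $\lambda(z_1)m_{z_1}(x,y)$ at $(r_{z_1},0,x,y)$ satisfies (4). This proves product form.

*Conclusion.* Let $z_1$ be taken on $R_1$. The argument for the fourth premise gives $\mathbb{K}(X,Y|z_1)=C$. Therefore
$$\underline{\mathbb{P}}(X=1\mid Y=0,z_1)=1/2,\qquad\underline{\mathbb{P}}(X=1\mid z_1)=0,$$
the latter being attained by the point mass at $(X,Y)=(0,1)$. □

**Example 1.** Add $(Z_1\text{ IR }Z_2)$ to the premises of (3). By Lemma 1(a) the graph is then connected, so we obtain a valid property of type-5 epistemic independence.

This property does not follow from Symmetry, Redundancy, Decomposition and Weak Union. Those rules have at most one premise, so a derivation would obtain the conclusion from just one of the six premises. But take $R=\{0,1\}$ in Theorem 2, with $Z_1$ and $Z_2$ the identity. The conclusion fails while the first five premises hold. The sixth holds once $Z_2$ is replaced by a constant, which does not affect the conclusion. □

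### 3.3. Logical independence and finite semigroups

We now show that it is undecidable whether logical independences force a graph to be connected. The method of this section is not new. The reduction from finite semigroups and the linear models follow Herrmann [9] and Li [14]. The triangular configuration is of the kind used by Kühne and Yashfe [10]. The removal of functional dependence by duplicating variables is also known [9,13]. We give full proofs because we need a conclusion about connectedness.

Fix an instance $(S,\mathcal{E},p,q)$ and a new letter $e$. Let $\mathcal{E}^+$ consist of $\mathcal{E}$ and the equations $a=ea$ and $a=ae$ for $a\in S$. Let $\mathcal{U}$ consist of the symbols $U_1,U_2,U_3$ and $U_{ij}^a$, for $a\in S\cup\{e\}$ and $ij\in\{12,13,23\}$. Consider these requirements:

**(U1)** $U_i$ and $U_{ij}^a$ are logically independent, $(U_i,U_{ij}^a)$ determines $U_j$, and $(U_i,U_j)$ determines $U_{ij}^a$.

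**(U2)** $U_j$ and $U_{ij}^e$ are logically independent, and $(U_j,U_{ij}^e)$ determines $U_i$.

**(U3)** For each $c=ba$ in $\mathcal{E}^+$, the pair $(U_{12}^a,U_{23}^b)$ is logically independent of $U_1$ and determines $U_{13}^c$.

**Lemma 3.** *(a) Suppose variables on $\Omega$ satisfy (U1)–(U3), and $U_1$ and $(U_{12}^p,U_{12}^q)$ are not logically independent. Then the instance has a refutation by self-maps of a set with at most $|\Omega|$ elements.*

*(b) If the instance is false, there are variables on a finite set $R$ that satisfy (U1)–(U3) and for which the graph of $(U_1,(U_{12}^p,U_{12}^q))$ is disconnected. Moreover, the independences in (U1)–(U3) hold stochastically under the uniform measure on $R$, and $U_{12}^p$ does not determine $U_{12}^q$.*

**Proof.** (a) Let $\Omega_i$ be the set of values of $U_i$. Choose $\omega_0\in\Omega$ and $u_0\in\Omega_1$ such that $u_0$ never occurs together with the value of $(U_{12}^p,U_{12}^q)$ at $\omega_0$.

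For $u\in\Omega_i$, requirement (U1) says that the event
$$\{U_i=u,\ U_{ij}^a=U_{ij}^a(\omega_0)\}$$
is nonempty and that $U_j$ is constant on it. Call this constant $\beta_{ij}^a(u)$. By (U2), each map $\beta_{ij}^e:\Omega_i\to\Omega_j$ is surjective and injective.

Let $c=ba$ be in $\mathcal{E}^+$, and let $u\in\Omega_1$. By (U3), some $\omega$ has $U_1(\omega)=u$ and agrees with $\omega_0$ on $U_{12}^a$ and $U_{23}^b$, hence also on $U_{13}^c$. Computing $U_3(\omega)$ in two ways gives
$$\beta_{13}^c=\beta_{23}^b\,\beta_{12}^a.\tag{5}$$

Put $T_a=(\beta_{12}^e)^{-1}\beta_{12}^a$, a self-map of $\Omega_1$, and let $\gamma$ be the bijection $\beta_{23}^e\beta_{12}^e$. Applying (5) to $a=ea$ and then to $a=ae$ gives
$$\beta_{13}^a=\gamma T_a,\qquad\beta_{23}^a=\gamma T_a(\beta_{12}^e)^{-1}.$$
For $c=ba$ in $\mathcal{E}$, equation (5) now reads $\gamma T_c=\gamma T_bT_a$. Hence $T_c=T_bT_a$.

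Suppose that $T_p=T_q$, so that $\beta_{12}^p=\beta_{12}^q$. By (U1), choose points $\omega$ and $\omega'$ with $U_1=u_0$, the first agreeing with $\omega_0$ on $U_{12}^p$ and the second on $U_{12}^q$. They have the same value of $U_2$, and therefore of $U_{12}^q$. So $\omega$ agrees with $\omega_0$ on both variables, contrary to the choice of $u_0$. Thus $(T_a)$ is a refutation.

(b) Take a refutation $(T_a)$ and adjoin an identity to its semigroup. Let $N$ be the vector space over the two-element field with this monoid as a basis. Let $L_a$ be the linear extension of left multiplication by $T_a$, and let $L_e$ be the identity map. Then $L_c=L_bL_a$ for all equations in $\mathcal{E}^+$. Evaluating at the adjoined identity shows that $L_p\ne L_q$.

Let $R=N^3$, with coordinates $U_1,U_2,U_3$, and put
$$U_{ij}^a=U_j-L_aU_i.$$
The pairs $(U_i,U_{ij}^a)$ and $(U_j,U_{ij}^e)$ are obtained from $(U_i,U_j)$ by bijections of $N^2$. The triple $(U_1,U_{12}^a,U_{23}^b)$ is a bijection of $N^3$. Also $U_{13}^c=U_{23}^b+L_bU_{12}^a$ for $c=ba$ in $\mathcal{E}^+$. These facts give (U1)–(U3), with stochastic independence under the uniform measure.

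The nonconstant variable
$$U_{12}^q-U_{12}^p=(L_p-L_q)U_1$$
is determined both by $U_1$ and by $(U_{12}^p,U_{12}^q)$. It is therefore constant on each component of the graph, so the graph is disconnected. Finally, if $L_pu\ne L_qu$, the points $(0,0,0)$ and $(u,L_pu,0)$ agree on $U_{12}^p$ but not on $U_{12}^q$. □

Next we express everything by statements on disjoint tuples. For each $U\in\mathcal{U}$ take two symbols $V_U$ and $V'_U$. Let $O_U$ be the tuple of all these symbols other than $V_U$ and $V'_U$. For a tuple $J$ of members of $\mathcal{U}$, write $V_J=(V_U)_{U\in J}$. Let $\Sigma$ consist of:

**(S1)** $(V_U\text{ IR }O_U\mid V'_U)$ and $(V'_U\text{ IR }O_U\mid V_U)$, for each $U\in\mathcal{U}$;

**(S2)** $(V_J\text{ IR }V_{J'})$, whenever (U1)–(U3) require $J$ and $J'$ to be logically independent;

**(S3)** $(V_U\text{ IR }V'_U\mid V_J)$, whenever (U1)–(U3) require $J$ to determine $U$.

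In (S3) we always have $U\notin J$, so the three tuples in each statement are disjoint. Put
$$Z_1=V_{U_1},\qquad Z_2=\big(V_{U_{12}^p},V_{U_{12}^q}\big).\tag{6}$$

**Lemma 4.** *Read the statements of $\Sigma$ as logical independences.*

*(a) If they hold on $\Omega$ and the graph of $(Z_1,Z_2)$ is disconnected, then the instance has a refutation by self-maps of a set with at most $|\Omega|$ elements.*

*(b) If the instance is false, they hold on some finite set $R$ on which the graph of $(Z_1,Z_2)$ is disconnected.*

**Proof.** (a) Let $Q_U(\omega)$ be the component of the graph of $(V_U,V'_U)$ that contains the edge $(V_U(\omega),V'_U(\omega))$. Each of $V_U$ and $V'_U$ determines $Q_U$.

Fix a value of $O_U$. By (S1), if an edge occurs with that value, so does every edge that shares an endpoint with it. This gives a *replacement rule*: starting from any point of $\Omega$, we may replace the value of $(V_U,V'_U)$ by any edge of the same component, keep all the other pairs, and obtain the values of a point of $\Omega$. A replacement changes none of the $Q$'s.

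We claim that the variables $Q_U$ satisfy (U1)–(U3). The logical independences follow from (S2), because $Q_U$ is a function of $V_U$. Suppose $J$ is required to determine $U$, and $Q_J(\omega)=Q_J(\omega')$. Replacements starting from $\omega$ give a point $\omega''$ with $V_J(\omega'')=V_J(\omega')$. By (S3), the pair $(V_U(\omega''),V'_U(\omega'))$ is an edge. Hence $Q_U(\omega)=Q_U(\omega'')=Q_U(\omega')$, which proves the claim.

Suppose $Q_{U_1}$ and $(Q_{U_{12}^p},Q_{U_{12}^q})$ were logically independent. Given values $z_1$ and $z_2$, some point would then carry the three components that these values specify. Three replacements would produce a point with values $(z_1,z_2)$, so the graph of $(Z_1,Z_2)$ would be connected. As it is not, Lemma 3(a) applies to the $Q_U$.

(b) On the set $R$ of Lemma 3(b), put $V_U=V'_U=U$. Then (S2) holds by construction. In (S1) and (S3) the conditioning variable determines one of the two sides, so these hold as well. □

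### 3.4. Graphoid-like properties of the nine concepts

We can now prove the main result.

**Theorem 3.** *Fix one of the nine concepts and a class of credal sets that contains all polytopes with rational vertices. If the concept is confirmational, assume that all members of the class are convex. Then:*

*(i) The set of valid graphoid-like properties is not recursively enumerable. In particular, validity is undecidable, and no effective proof system is both sound and complete. This holds already for properties whose conclusion involves just three variables.*

*(ii) No computable function of an invalid property bounds the size of the smallest space $\Omega$ that carries a counterexample.*

*(iii) For every $k$, some valid property cannot be derived by chaining valid properties with at most $k$ premises.*

**Proof.** Given an instance, take $Z_1,Z_2$ from (6) and new symbols $W,X,Y$. Let $\Phi$ be the property (3) with the statements of $\Sigma$ added to its premises. This is a graphoid-like property, it is computable from the instance, and its conclusion is $(Y\text{ IR }X\mid V_{U_1})$.

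Suppose $\Phi$ has a counterexample on $\Omega$. By Lemma 1(a), the statements of $\Sigma$ hold as logical independences. By Theorem 1, the graph of $(Z_1,Z_2)$ is disconnected. By Lemma 4(a), the instance has a refutation by self-maps of a set with at most $|\Omega|$ elements.

Conversely, suppose the instance is false. Take $R$ from Lemma 4(b), and build $\mathbb{K}$ by Theorem 2. Its marginal on $R$ is vacuous, so the variables in each statement of $\Sigma$ are in product form. So are those in the five premises of (3). By Lemma 2, all premises of $\Phi$ hold. The conclusion fails, because each concept implies regular-epistemic irrelevance.

Thus $\Phi$ is valid if and only if the instance is true. This proves (i).

A computable bound as in (ii) would bound the size of a refutation of every false instance. We could then decide the word problem by exhaustive search. This proves (ii).

For (iii), define the *pattern* of a symbol in a property as the list of its positions in the premises and the conclusion, where "absent" counts as a position. Two properties with the same number of premises and the same set of patterns are either both valid or both invalid. Indeed, take a counterexample to one of them. For each pattern, assign the tuple of all variables with that pattern to one symbol with that pattern in the other property, and make the remaining symbols constant. This is a counterexample to the other property.

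With at most $k$ premises there are finitely many sets of patterns. So the valid properties with at most $k$ premises are described by a finite table, and form a decidable set. The properties derivable from them are valid and recursively enumerable. By (i), some valid property is not among them. □

If the tuples in a statement may overlap, as they do in Redundancy, we can dispense with convexity and with zero lower probabilities.

**Theorem 4.** *Allow the tuples in a statement to overlap. Fix one of the nine concepts and any class of credal sets that contains the singletons formed by uniform measures. Then the set of valid implications is not recursively enumerable.*

**Proof.** The statement $(X\text{ IR }X\mid Z)$ holds if and only if $Z$ determines $X$. One direction follows from Lemma 1(a). For the other, each $\mathbb{K}(X|z)$ is a single point mass.

Write (U1)–(U3) as premises, with irrelevance in place of logical independence and with determination expressed in this way. As the conclusion, take the statement that $U_{12}^p$ determines $U_{12}^q$.

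Suppose the instance is true and the premises hold. By Lemmas 1(a) and 3(a), $U_1$ and $(U_{12}^p,U_{12}^q)$ are logically independent. Let $\omega$ and $\omega'$ agree on $U_{12}^p$. Choose $\omega''$ that agrees with $\omega$ on $U_1$ and with $\omega'$ on $(U_{12}^p,U_{12}^q)$. By (U1), $\omega''$ agrees with $\omega$ on $U_2$, and hence on $U_{12}^q$. So $\omega$ and $\omega'$ agree on $U_{12}^q$, and the conclusion holds.

If the instance is false, the uniform measure of Lemma 3(b) is a counterexample. This is because all nine concepts reduce to stochastic independence on a singleton. □

### 3.5. Weak Union for Kuznetsov independence

Kuznetsov independence is known to satisfy Symmetry, Redundancy and Decomposition, and to fail Contraction [3]. Weak Union is listed as open in Ref. [2, Section 3.5]. We prove it through the following characterization. Its first condition describes the maximal tensor product of the two marginal cones, a standard notion of convex geometry. Its second is the external additivity studied in Ref. [6].

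**Lemma 5.** *$X$ and $Y$ are Kuznetsov-independent if and only if, whenever $\underline{\mathbb{E}}[f]=\underline{\mathbb{E}}[g]=0$,*
$$\underline{\mathbb{E}}[fg]\ge0\quad\text{and}\quad\underline{\mathbb{E}}[f+g]=0.\tag{7}$$

**Proof.** Assume Kuznetsov independence. The first condition is immediate. For $t>0$ we have $\underline{\mathbb{E}}[(t+f)(t+g)]=t^2$, so $\underline{\mathbb{E}}[f+g+fg/t]=0$. Letting $t\to\infty$ gives the second.

Conversely, assume (7), and take any $f,g$, with $\mathbf{E}[f]=[a,b]$ and $\mathbf{E}[g]=[c,d]$. For each $\mathbb{P}\in\mathbb{K}$, the functions
$$(b-f)(d-g),\quad(b-f)(g-c),\quad(f-a)(d-g),\quad(f-a)(g-c)$$
have nonnegative expectations. The functions add up to $\Delta=(b-a)(d-c)$. Their combination with coefficients $ac,ad,bc,bd$ is $\Delta fg$.

If $\Delta>0$, it follows that $\mathbb{E}_{\mathbb{P}}[fg]$ is a convex combination of $ac,ad,bc,bd$. If $\Delta=0$, all four expectations vanish, so $\mathbb{E}_{\mathbb{P}}[fg]=a\mathbb{E}_{\mathbb{P}}[g]+c\mathbb{E}_{\mathbb{P}}[f]-ac$. This equals $a\mathbb{E}_{\mathbb{P}}[g]$ if $a=b$, and $c\mathbb{E}_{\mathbb{P}}[f]$ if $c=d$. In all cases $\mathbf{E}[fg]\subseteq[a,b]\boxtimes[c,d]$.

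By the second condition in (7), there are $\mathbb{P}_n\in\mathbb{K}$ with $\mathbb{E}_{\mathbb{P}_n}[f]\to a$ and $\mathbb{E}_{\mathbb{P}_n}[g]\to c$. Adding the last two of the four functions shows that
$$0\le\mathbb{E}_{\mathbb{P}_n}[(f-a)(g-c)]\le(d-c)\,\mathbb{E}_{\mathbb{P}_n}[f-a]\to0.$$
So $\mathbb{E}_{\mathbb{P}_n}[fg]\to ac$. Changing the signs of $f$ and $g$ shows that $ad$, $bc$ and $bd$ also lie in $\mathbf{E}[fg]$. □

**Theorem 5.** *With regular conditioning, Kuznetsov independence satisfies Weak Union on every credal set.*

**Proof.** Let $X$ and $(W,Y)$ be Kuznetsov-independent given $Z$, and fix a possible $(w,z)$. Regular conditioning on $z$ and then on $w$ is the same as regular conditioning on $(w,z)$. So we condition $\mathbb{K}$ on $z$ and omit $z$. We verify (7) given $w$.

Let $\underline{\mathbb{E}}[f|w]=\underline{\mathbb{E}}[g|w]=0$. By (2) we have $\underline{\mathbb{E}}[f]=0$, and by (1) we have $\underline{\mathbb{E}}[g\mathbb{I}_w]\ge0$. The product rule then gives
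$$\underline{\mathbb{E}}[fg\mathbb{I}_w]\ge0,\qquad\underline{\mathbb{E}}[f(1-\mathbb{I}_w)]\ge0.\tag{8}$$
The first inequality says that $\underline{\mathbb{E}}[fg|w]\ge0$.

Fix $\varepsilon>0$ and put $h=(g-\varepsilon)\mathbb{I}_w$. By (1), $\underline{\mathbb{E}}[h]=-\eta$ for some $\eta>0$. Lemma 5, applied to $f(X)$ and $h(W,Y)+\eta$, gives $\mathbb{P}\in\mathbb{K}$ with
$$\mathbb{E}_{\mathbb{P}}[f]+\mathbb{E}_{\mathbb{P}}[h+\eta]<\eta/2.$$
Both terms are nonnegative, so $\mathbb{E}_{\mathbb{P}}[f]<\eta/2$ and $\mathbb{E}_{\mathbb{P}}[h]<-\eta/2$. As $\mathbb{E}_{\mathbb{P}}[g\mathbb{I}_w]\ge0$, the latter inequality gives $\varepsilon\mathbb{P}(w)>\eta/2$. It also gives $\mathbb{E}_{\mathbb{P}}[g|w]<\varepsilon$. By the second inequality in (8),
$$\mathbb{E}_{\mathbb{P}}[f|w]\le\mathbb{E}_{\mathbb{P}}[f]/\mathbb{P}(w)<\varepsilon.$$
Hence $0\le\underline{\mathbb{E}}[f+g|w]<2\varepsilon$ for every $\varepsilon>0$. By Lemma 5, $X$ and $Y$ satisfy Kuznetsov's condition given $(w,z)$. □

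### 3.6. Reverse Contraction for type-5 irrelevance

With positive lower probabilities, type-5 irrelevance satisfies reverse Contraction on closed convex credal sets [2, Section 3.4]. Footnote 7 of Ref. [2] asks whether closedness can be dropped, and whether convexity can. The answers are yes and no, respectively.

The next lemma is the familiar cancellation law for convex sets, applied face by face. An argument for it is sketched in the proof of Theorem 5 of Ref. [2].

**Lemma 6.** *Let $C'\subseteq C$ be bounded convex subsets of $\mathbb{R}^n$, and let $0<\varepsilon<1$. If $C\subseteq\varepsilon C'+(1-\varepsilon)C$, then $C'=C$.*

**Proof.** Each $u\in C$ lies in the relative interior of a face $H$ of $C$ [17, Theorem 18.2]. Put $H'=C'\cap H$. By the hypothesis and the definition of a face, $H\subseteq\varepsilon H'+(1-\varepsilon)H$. So $H'$ is nonempty, and every linear function $\ell$ satisfies
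$$\sup_H\ell\le\varepsilon\sup_{H'}\ell+(1-\varepsilon)\sup_H\ell.$$
These suprema are finite, so $\sup_H\ell=\sup_{H'}\ell$. The convex sets $H$ and $H'$ thus have the same closure, and therefore the same relative interior [17, Corollary 6.3.1]. Hence $u\in C'$. □

**Theorem 6.** *If $\mathbb{K}$ is convex and every possible event has positive lower probability, then type-5 irrelevance satisfies reverse Contraction.*

**Proof.** Fix $z$ and put $C=\mathbb{K}(X|z)$. The two premises give $\mathbb{K}(X|w,y,z)=C$ for all possible $(w,y,z)$.

Let $G$ be a set of values of $(W,Y)$ with $(G,z)$ possible, and put $C'=\mathbb{K}(X|G,z)$. By Lemma 1(c), $C'\subseteq C$. Likewise $\mathbb{K}(X|G^c,z)\subseteq C$ if $(G^c,z)$ is possible. Let $\varepsilon=\underline{\mathbb{P}}(G,z)/2$. Every $\mathbb{P}\in\mathbb{K}$ has $\mathbb{P}(G|z)>\varepsilon$, and
$$\mathbb{P}(X|z)=\varepsilon\,\mathbb{P}(X|G,z)+(\mathbb{P}(G|z)-\varepsilon)\,\mathbb{P}(X|G,z)+\mathbb{P}(G^c|z)\,\mathbb{P}(X|G^c,z),$$
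where a term with zero weight is omitted. So $C\subseteq\varepsilon C'+(1-\varepsilon)C$, and Lemma 6 gives $C'=C$. □

**Example 2.** Let $W,X,Y$ be binary, and let $\mathbb{K}$ consist of the four measures in Table 1. Under each of them, every point has probability at least $1/16$.

**Table 1.** Values of $\mathbb{P}_i(X=1|w,y)$ in Example 2. In all cases $\mathbb{P}_i(w,y)=1/4$.

| $(w,y)$ | $(0,0)$ | $(0,1)$ | $(1,0)$ | $(1,1)$ |
|---|---|---|---|---|
| $\mathbb{P}_1$ | 1/4 | 1/4 | 1/4 | 1/4 |
| $\mathbb{P}_2$ | 1/2 | 1/2 | 1/2 | 1/2 |
| $\mathbb{P}_3$ | 3/4 | 3/4 | 3/4 | 3/4 |
| $\mathbb{P}_4$ | 1/4 | 3/4 | 3/4 | 1/4 |

The set of probabilities of $\{X=1\}$ is $\{1/4,1/2,3/4\}$, whether we condition on nothing, on any $y$, or on any $(w,y)$. As $W$ and $Y$ are binary, $(Y\text{ IR }X)$ and $(W\text{ IR }X\mid Y)$ hold for type-5 irrelevance. However,
$$\mathbb{P}_4(X=1\mid(W,Y)\ne(1,1))=7/12,$$
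so $((W,Y)\text{ IR }X)$ fails. □

## 4. Sets of lexicographic probabilities and sets of desirable gambles

A *lexicographic probability* [1] is a finite sequence of probability measures such that each point of $\Omega$ has positive probability under at least one of them. Given a nonempty set of these, write $\varphi\succeq0$ if each member gives $\varphi$ a lexicographically nonnegative sequence of expectations. Conditional preference $[f_1\succeq f_2|F]$ means $(f_1-f_2)\mathbb{I}_F\succeq0$. The set $\mathcal{D}=\{\varphi:\varphi\succeq0\}$ is a coherent cone.

A *set of desirable gambles* $\mathbb{D}$ excludes zero, includes all other nonnegative functions, and is closed under sums and positive multiples. Its marginal for $X$ given $F$ is taken, as usual, to be $\mathbb{D}(X|F)=\{f:f(X)\mathbb{I}_F\in\mathbb{D}\}$. Here $\mathcal{D}=\mathbb{D}\cup\{0\}$ is a coherent cone.

In this notation, the *lex-irrelevance* of $Y$ to $X$ given $Z$ [2, Section 4.3] requires
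$$\mathcal{D}(X|A,B,z)=\mathcal{D}(X|A,z)\quad\text{for all possible }(A,B,z).\tag{9}$$
*Dg-irrelevance* requires the same with $\mathbb{D}$ in place of $\mathcal{D}$. *Lex-independence* and *dg-independence* are the symmetrized concepts.

**Theorem 7.** *Conclusions (i)–(iii) of Theorem 3 hold for lex-irrelevance and lex-independence over all sets of lexicographic probabilities. They also hold for dg-irrelevance and dg-independence over all sets of desirable gambles.*

**Proof.** First, $\mathbb{D}(X|F)=\mathbb{D}(X|F')$ if and only if $\mathcal{D}(X|F)=\mathcal{D}(X|F')$. Indeed, testing with $\mathbb{I}_x$ and $-\mathbb{I}_x$ respectively shows that either equality makes the same values of $X$ possible on $F$ and on $F'$. The same functions $f$ then vanish on both events. So dg-irrelevance is also given by (9).

Next, $\mathcal{D}(X|A,F)=\{f:f\,\mathbb{I}_A\in\mathcal{D}(X|F)\}$. Hence (9) is equivalent to
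$$\mathcal{D}(X|B,z)=\mathcal{D}(X|z)\quad\text{for all possible }(B,z),$$
which is type-5 epistemic irrelevance written in terms of cones. For this concept and its symmetrization, the proofs of Lemma 1 and Theorem 1 use only the coherence of $\mathcal{D}$. They therefore apply here.

It remains to realize, in both formalisms, the cone $\mathcal{D}$ of the polytope $\mathbb{K}$ from Theorem 2. As $\mathbb{K}$ has nonempty interior, its strictly positive members are dense in it. Viewed as lexicographic probabilities of length one, they define the same cone. The nonempty interior also gives $\mathcal{D}\cap(-\mathcal{D})=\{0\}$, so $\mathcal{D}\setminus\{0\}$ is a set of desirable gambles. The proof of Theorem 3 now applies unchanged. □

## 5. Conclusion

The graphoid properties established in Ref. [2] are part of a set of laws that cannot be effectively listed. We have shown this for the regular-epistemic, type-5 epistemic and Kuznetsov concepts on credal sets, for the confirmational concepts on convex credal sets, and for the lex- and dg- concepts. For credal sets it remains true if only polytopes are admitted. In all these cases, rules with a bounded number of premises do not suffice, and counterexamples have no computable size bound.

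We have also added two properties to the known lists. Kuznetsov independence satisfies Weak Union, so it shares the four properties of type-5 independence. Type-5 irrelevance satisfies reverse Contraction on convex credal sets with positive lower probabilities, and convexity cannot be omitted there.

Several cases are not covered. Our proof does not apply to strong independence or to the concepts for sets of full conditional probabilities in Ref. [2], because it needs irrelevance to imply logical independence. For statements on disjoint tuples, it also leaves open the confirmational concepts on non-convex credal sets. Nor does it treat such statements when every combination of values must be possible, or when every possible event must have positive lower probability.
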